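\documentclass[orivec]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newcommand{\Real}{\mathbb R}
\newcommand{\Hh}{\mathcal H}
\newcommand{\Cc}{\mathcal C}
\newcommand{\tmin}{t_{\min}}
\newcommand{\amin}{a_{\min}}
\newcommand{\amax}{a_{\max}}
\newcommand{\pspace}{\textsc{PSpace}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\inn}{in}
\DeclareMathOperator{\out}{out}
\DeclareMathOperator{\use}{use}

\title{Approximating the Optimal Dwell Time of Linear-Rate Multi-Mode Systems:\\
From Polynomial Time to PSPACE-Hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle
\pagestyle{plain}

\begin{abstract}
In a linear-rate multi-mode system each variable relaxes exponentially towards a
value set by the current mode, and a controller must keep every variable within a
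given interval. Wojtczak proved it \pspace-hard to decide whether this can be done
with a prescribed minimum dwell time between switches. We give nearly matching
bounds on how well the largest such dwell time can be approximated. Let $M$ be the
explicitly listed set of modes and $R$ the ratio of the largest relaxation rate to
the smallest. We construct in polynomial time a succinctly described safe
controller whose dwell time is within a factor $3R|M|$ of the optimum. Our main
result is that, for every $\eps>0$ and every rational $R\geq 1$, approximating the
optimum within a factor $R|M|^{1-\eps}$ is \pspace-hard. If $R$ is unrestricted,
the same holds for the factor $2^{L^{1-\eps}}$, where $L$ is the input size. These
bounds also apply to the largest period of a digital clock that permits safe
control.
\end{abstract}

\section{Introduction}

Heaters, compressors and pumps wear out when they are switched often. A schedule
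that keeps a building comfortable is therefore useful only if it leaves enough
time between consecutive switches. The shortest such time is called the
\emph{minimum dwell time} of the schedule.

In~\cite{Woj13} Wojtczak introduced linear-rate multi-mode systems (MMS), which
generalise the model of Nghiem et al.~\cite{NBMP11} for reducing peak energy
demand. He characterised the systems that can be kept inside a box from an
interior starting point, and gave a polynomial-time algorithm that builds a safe
controller cycling through the modes. The dwell time of that controller can be
very small. He also proved it \pspace-hard to decide whether dwell time $1$ is
achievable, and took this as evidence that approximating the best dwell time is
intractable. The theorem concerns the exact threshold, however, and no
approximation factor is derived from it.

We ask how far the algorithm and the hardness theorem can each be improved. It
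turns out that they almost meet. The meeting point is the number of modes
multiplied by the \emph{stiffness} $R$ of the system, which is the ratio of its
fastest relaxation rate to its slowest.

\vspace{1em}
\noindent{\bf Related work}.
The closest result is the hardness theorem of~\cite{Woj13}, which builds on one
for constant-rate systems~\cite{ATW12}. Both simulate a linear bounded automaton.
For bounded-rate systems, in which an adversary picks the rates, reachability
under a dwell-time requirement is \textsc{ExpTime}-hard~\cite{BJKST15}. Mousa et
al.~\cite{MSW17} charge for the switches of a constant-rate system. They
approximate the optimal cost in polynomial space, and in polynomial time when
there is one variable. Dwell times are also studied in stability theory (see,
e.g.,~\cite{MP24}), where all admissible switching signals must behave well. We
know of no earlier polynomial-time approximation guarantee for the optimal dwell
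time of an MMS in terms of $R$ and the number of modes.

Our proofs borrow several ideas. The two fixed-point computations in our algorithm
resemble those for continuous Petri nets~\cite{FH15}, and its greedy rounding is
in the spirit of the chairman assignment problem~\cite{Tij80}. The use of
interactive proofs~\cite{Sha92} and games against nature~\cite{Pap85} for
\pspace-hardness of approximation follows Condon et al.~\cite{CFLS97}. Replacing a
long history by a short random fingerprint is a classical device for
space-bounded verifiers~\cite{Lip90}. Our fingerprints come from the expanders of
Guruswami, Umans and Vadhan~\cite{GUV09}, and we decode them with the online
matching method of Feldman, Friedman and Pippenger~\cite{FFP88,FP87}. Recent
NP-hardness results for sparse and short vectors~\cite{BGLR24,HS26} also have to
exclude spurious solutions of small support. There a solution is a single vector,
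whereas ours is an infinite schedule whose support keeps changing.

\vspace{1em}
\noindent{\bf Results}.
Throughout, the set of modes $M$ is listed explicitly, all data are rational and
written in binary, and the safe set is a box. In Section~\ref{sec:alg} we give a
polynomial-time algorithm with approximation ratio $3R|M|$. The ratio does not
depend on the number of variables, the size of the box or the starting point. The
starting point may lie on the boundary, a case left open in~\cite{Woj13}. The
controller is returned as a rule that generates its actions, because an explicit
period may have to be exponentially long (Example~\ref{ex:period}).

In Section~\ref{sec:hard} we prove the main result: for every $\eps>0$ and every
rational $R\geq1$, achieving the ratio $R|M|^{1-\eps}$ is \pspace-hard. The case
$R=1$ covers systems in which all rates are equal, as in the worked examples
of~\cite{Woj13}. So, unless $\mathrm{P}=\pspace$, neither the exponent of $R$ nor
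that of $|M|$ in our ratio can be lowered.

The difficulty is that a controller which may switch much faster can run many
computations at once and mix their intermediate results. Our reduction has to
withstand almost as many simultaneous computations as there are modes. We let the
controller traverse the game tree of an interactive proof while the system
remembers only a fingerprint of the current position. To cheat, the controller
must keep many fingerprints in use for a noticeable fraction of the time, and all
but one of them then leak at rate $R$.

Section~\ref{sec:concl} lists the remaining questions.

\section{Linear Multi-Mode Systems}

We write $y(i)$ for the $i$-th coordinate of a vector $y$ and $e_i$ for the $i$-th
unit vector. Vectors are compared coordinatewise, and $\|y\|$ is the sum of the
coordinates of a vector $y\geq0$. We put $[D]=\{1,\ldots,D\}$. For a set of times
$\Omega$, we write $|\Omega|$ for its Lebesgue measure.

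\begin{definition}[\cite{Woj13}]
A linear-rate multi-mode system (MMS) $\Hh$ has a finite nonempty set $M$ of
modes, variables $x_1,\ldots,x_N$, and coefficients $a^m_i>0$ and $b^m_i$ for
$m\in M$ and $i\in[N]$. In mode $m$ the variables obey
$\dot x_i=b^m_i-a^m_ix_i$.
\end{definition}

We call the $a^m_i$ the \emph{rates}. With $\amin$ and $\amax$ the smallest and
the largest rate, the \emph{stiffness} of $\Hh$ is $R=\amax/\amin$.

A \emph{controller} $\sigma=\langle(m_1,t_1),(m_2,t_2),\ldots\rangle$ is an
infinite sequence of \emph{timed actions}: it holds mode $m_1$ for the delay
$t_1>0$, then $m_2$ for the delay $t_2>0$, and so on. Its minimum dwell time is
$\tmin(\sigma)=\inf_kt_k$, and it is \emph{feasible} if $\tmin(\sigma)>0$. We
write $\sigma(t)$ for the mode used at time $t$. An instance consists of an MMS, a
safe set $S=\{x:l\leq x\leq u\}$ and a starting point in $S$. A controller is
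\emph{safe} if the resulting trajectory never leaves $S$.

\begin{definition}[Optimal Dwell Time]
The optimal dwell time $\tau^*$ of an instance is the supremum of $\tmin(\sigma)$
over all feasible safe controllers $\sigma$, or $0$ if there are none. To
approximate it within a factor $r$ is to compute a number $\Delta$ with
$\tau^*/r\leq\Delta\leq\tau^*$.
\end{definition}

If the equilibrium $(b^m_i/a^m_i)_i$ of some mode $m$ lies in $S$, then staying in
$m$ is safe, because each variable moves monotonically towards its equilibrium. In
that case $\tau^*=\infty$.

The controller of~\cite{Woj13} uses each mode at most once per period. The next
example shows that no choice of delays for such a controller achieves a ratio that
depends only on $R$ and $|M|$.

\begin{example}\label{ex:period}
Let $Q$ be a positive integer and $\theta=1/(2Q)$. Take $S=[-\theta,\theta]^2$,
start at the origin, and let all rates be $1$.
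\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
Modes & $m_1$ & $m_2$ & $m_3$\\ \hline
$b^m_1$ & $1$ & $-1$ & $0$\\ \hline
$b^m_2$ & $1/Q$ & $1/Q$ & $-2$\\ \hline
\end{tabular}
\end{center}
Repeat the word $(m_1m_2)^Qm_3$ with all delays equal to $\theta/2$. Then
$G_i(t)=\int_0^tb_i^{\sigma(t')}dt'$ stays in $[0,\theta]$, so
$x_i(t)=G_i(t)-\int_0^te^{t'-t}G_i(t')dt'$ stays in $[-\theta,\theta]$. Hence
$\tau^*\geq\theta/2$.

Now consider a safe periodic controller with $P$ actions per period. Suppose that
in each period it spends time $T'$ in $m_1$ and $m_2$ together, and time $T''$ in
$m_3$. In $m_1$ and $m_2$ we have $|\dot x_1|\geq1/2$, so $T'\leq4\theta P$.
Averaging the equation of $x_2$ gives $|T'/Q-2T''|\leq\theta(T'+T'')$, which
forces $0<T''\leq T'/Q$. The minimum dwell time is therefore at most
$8P\tau^*/Q$. A constant ratio requires $P=\Omega(Q)$, which is exponential in the
size of the instance.
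\end{example}

\section{Approximate Schedulability}\label{sec:alg}

Fix an instance. Each variable has two \emph{slacks}, $x_i-l(i)$ and $u(i)-x_i$,
and safety means that all slacks stay nonnegative. In mode $m$ a slack $s$ of
$x_i$ obeys $\dot s=v^m_s-a^m_is$, where $v^m_s$ is $b^m_i-a^m_il(i)$ or
$a^m_iu(i)-b^m_i$, respectively. Add a new index $0$ for the starting point and
put $v^0_s=\amin\,s(0)$. Let $V=(v^m_s)$ be the matrix with a row for each slack
and a column for each element of $M\cup\{0\}$. Define the convex cone
\[
\Cc=\{y\in\Real^{M\cup\{0\}}:\ y\geq0,\ Vy\geq0\},
\]
which contains $e_0$. For a feasible controller $\sigma$ and $a>0$ let
\[
y_a(t)=e_0+\int_0^ta\,e^{at'}e_{\sigma(t')}\,dt',
\qquad\text{so that}\quad\|y_a(t)\|=e^{at}.
\]
The following comparison is proved in Appendix~\ref{app:compare}. It is the only
source of the factor $R$ in our ratio.

\begin{lemma}\label{lem:compare}
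(i) If $\sigma$ is safe, then $y_{\amin}(t)\in\Cc$ for all $t$.
(ii) If $a\geq\amax$ and $y_a(t)\in\Cc$ for all $t$, then $\sigma$ is safe.
\end{lemma}

\begin{definition}
Let $E>0$. An \emph{$E$-reserve} for a mode $m$ is a vector $p\in\Cc$ such that
$\|p\|=1$ and $p+Ee_m\in\Cc$. An \emph{$E$-certificate} consists of
\begin{itemize}
\item distinct modes $m_1,\ldots,m_r$ and, for each $i$, an $E$-reserve $p_i$ for
$m_i$ supported in $\{0,m_1,\ldots,m_{i-1}\}$;
\item a nonempty set $M_\infty\subseteq\{m_1,\ldots,m_r\}$ and, for each
$m\in M_\infty$, an $E$-reserve $q_m$ for $m$ supported in $M_\infty$.
\end{itemize}
\end{definition}

The first part describes how to get started and the second how to keep going. By
convexity, an $E$-reserve is also an $E'$-reserve for $0<E'\leq E$.

\begin{theorem}\label{thm:necessary}
If some safe controller $\sigma$ has $\tmin(\sigma)\geq\tau>0$, then there is an
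$E$-certificate for $E=e^{\amin\tau}-1$.
\end{theorem}
\begin{proof}
Write $y=y_{\amin}$. If an action with mode $m$ starts at time $t$, then
$y(t+\tau)=y(t)+E\|y(t)\|e_m$. By Lemma~\ref{lem:compare}(i), $y(t)/\|y(t)\|$ is
an $E$-reserve for $m$. List the modes used by $\sigma$ in the order of their
first use, and take the $p_i$ from these first uses. Let $M_\infty$ consist of the
modes used infinitely often. For $m\in M_\infty$, let $q_m$ be a limit point of
the reserves given by the uses of $m$. It is an $E$-reserve because $\Cc$ is
closed. It is supported in $M_\infty$ because the other coordinates of $y(t)$ are
bounded while $\|y(t)\|\to\infty$.
\qed
\end{proof}

\begin{theorem}\label{thm:sufficient}
Suppose that there is an $E$-certificate, that $\gamma>1$ satisfies
$\gamma^{2|M|}\leq1+E$, and that $0<\Delta\leq(\ln\gamma)/\amax$. Then there is a
safe controller all of whose delays equal $\Delta$.
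\end{theorem}
\begin{proof}
Let $n=|M|$. We first define a reference path that collects the reserves $p_i$ one
after another and then keeps adding the $q_m$. For $\lambda\geq0$ put
$\mu_i=\frac1n\min\{1,\max\{0,\lambda-i+1\}\}$, $\rho=\max\{0,\lambda-r\}$ and
\[
g(\lambda)=\Big(1-\sum_i\mu_ip_i(0)\Big)e_0+\sum_i\mu_ip_i
+\rho\sum_{m\in M_\infty}q_m .
\]
This path starts at $e_0$ and is continuous, piecewise linear, nondecreasing and
unbounded. Its coordinate $0$ is always $1$, and $\|g(\lambda)\|\leq2+n\rho$. Let
$c_m(\lambda)$ be the sum of the coefficients of the reserves for $m$ in this
expression. It is nondecreasing in $\lambda$. The path has two properties.
\begin{itemize}
\item[(I)] If $d(0)=0$ and $0\leq d(m)\leq Ec_m(\lambda)$ for all $m\in M$, then
$g(\lambda)+d\in\Cc$. Indeed, we may add $(d(m)/c_m(\lambda))e_m$ to each reserve
for $m$ whenever $c_m(\lambda)>0$.
\item[(II)] If coordinate $m$ of $g$ has a positive right derivative at $\lambda$,
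then $c_m(\lambda)=1/n+\rho\geq\|g(\lambda)\|/(2n)$. This follows from the
conditions on the supports of the reserves.
\end{itemize}

We follow the path greedily, starting from $y^0=e_0$. Given $y^k$, let $\lambda_k$
be the largest $\lambda$ with $g(\lambda)\leq y^k$, and let
$d^k=y^k-g(\lambda_k)$. By maximality there is a mode $m$ with $d^k(m)=0$ whose
coordinate of $g$ has a positive right derivative at $\lambda_k$. Use such an $m$
in the next action and put
\begin{equation}\label{eq:greedy}
y^{k+1}=y^k+(\gamma-1)\gamma^ke_m .
\end{equation}
Then $\|y^k\|=\gamma^k$ and the $\lambda_k$ are nondecreasing.

A coordinate is incremented only when it equals the corresponding coordinate of
$g$. Hence, for every mode $m'$, the excess $d^k(m')$ is at most the latest
increment of $m'$, and is $0$ if there has been none. The chosen mode $m$ has no
excess, so $\|d^k\|$ is at most a sum of $n-1$ or fewer distinct earlier
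increments. Thus $\|d^k\|\leq\gamma^k-\gamma^{k-n+1}$, that is,
$\|g(\lambda_k)\|\geq\gamma^{k-n+1}$. The inequality of arithmetic and geometric
means gives
\[
E\geq(\gamma-1)\sum_{i=0}^{2n-1}\gamma^i\geq2n(\gamma-1)\gamma^{n-1}.
\]
By (II), the increment in~\eqref{eq:greedy} therefore satisfies
\[
(\gamma-1)\gamma^k\leq E\|g(\lambda_k)\|/(2n)\leq Ec_m(\lambda_k).
\]
This holds at every step, so $d^k(m')\leq Ec_{m'}(\lambda_k)$ for all $k$ and
$m'$. By (I), all $y^k$ lie in $\Cc$.

Give every action the delay $\Delta$ and put $a=(\ln\gamma)/\Delta\geq\amax$. Then
$y_a(k\Delta)=y^k$, and $y_a$ runs along line segments between these points. The
controller is safe by Lemma~\ref{lem:compare}(ii).
\qed
\end{proof}

The largest $E$ for which a given mode has an $E$-reserve supported in a given set
is the optimum of a linear program in $(p,E)$. If no equilibrium lies in $S$, then
every column $Ve_m$ has a negative entry, so all these programs are bounded. Their
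positive optima then lie in $[2^{-\ell},2^\ell]$ for a polynomially bounded $\ell$
that can be computed from the input~\cite{Schr86}. Algorithm~\ref{alg:main} uses
this $\ell$.

\begin{algorithm}[t]
\caption{Approximates the optimal dwell time.}\label{alg:main}
\KwIn{An MMS, a box $S$ and a starting point in $S$.}
\KwOut{NO, or a description of a feasible safe controller.}
\lIf{the equilibrium of some mode $m$ lies in $S$}{\Return ``stay in $m$''}
\ForEach{$E=2^{-\ell}(5/4)^i\leq2^\ell$, where $i=0,1,\ldots$}{
Start with an empty list. While some unlisted mode has an $E$-reserve supported on
$0$ and the listed modes, append it\;
Let $M_\infty$ be the set of listed modes. While some $m\in M_\infty$ has no
$E$-reserve supported in $M_\infty$, remove it\;
Accept $E$ if $M_\infty\neq\emptyset$\;}
\lIf{no $E$ was accepted}{\Return NO}
For the largest accepted $E$, compute rationals $\gamma>1$ and $\Delta$ with
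$\gamma^{2|M|}\leq1+E$ and
$\frac56\cdot\frac{\ln(1+E)}{2|M|}\leq\amax\Delta\leq\ln\gamma$\;
\Return the $E$-certificate, $\gamma$ and $\Delta$, which define a controller
by~\eqref{eq:greedy}\;
\end{algorithm}

\begin{theorem}\label{thm:alg}
Algorithm~\ref{alg:main} runs in polynomial time, for any starting point in $S$.
It returns NO if $\tau^*=0$, and a mode that can be held forever if
$\tau^*=\infty$. Otherwise it describes a safe controller whose delays all equal a
rational $\Delta\geq\tau^*/(3R|M|)$. The first $k$ actions can be computed in time
polynomial in $k$ and the input size.
\end{theorem}
\begin{proof}
Assume that no equilibrium lies in $S$. An accepted $E$ comes with an
$E$-certificate. Conversely, suppose that an $E$-certificate exists. By induction,
each of its modes $m_i$ gets listed, and no mode of its set $M_\infty$ is ever
removed. So $E$ is accepted.

If there is no certificate for any $E>0$, then $\tau^*=0$ by
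Theorem~\ref{thm:necessary} and the answer is NO. Otherwise, the largest value
$E^*$ with a certificate is the optimum of one of the linear programs above, so it
lies in $[2^{-\ell},2^\ell]$. The largest accepted $E$ is then at least
$\frac45E^*$, and concavity gives $\ln(1+E)\geq\frac45\ln(1+E^*)$. The returned
controller is safe by Theorem~\ref{thm:sufficient}. By
Theorem~\ref{thm:necessary}, $\amin\tau^*\leq\ln(1+E^*)$, so
\[
\Delta\geq\frac{\ln(1+E^*)}{3|M|\amax}\geq\frac{\tau^*}{3R|M|}.
\]
The algorithm solves polynomially many linear programs and evaluates roots and
logarithms to polynomially many bits. Each step of~\eqref{eq:greedy} compares
$y^k$ with a rational path that has at most $|M|+1$ pieces.
\qed
\end{proof}

\section{Hardness of Approximation}\label{sec:hard}

We use two known results. A \emph{game formula} is a CNF formula $\varphi$ with
$h\geq1$ clauses over $n\geq2$ ordered Boolean variables, each marked as
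\emph{chosen} or \emph{random}. A word $\omega\in\{0,1\}^j$ assigns the first $j$
variables. It \emph{satisfies} a clause if it makes one of its literals true. For
$j=n$, let $\val(\omega)$ be $1$ if $\omega$ satisfies all clauses and $0$
otherwise. For $j<n$, let $\val(\omega)$ be the maximum of $\val(\omega0)$ and
$\val(\omega1)$ if variable $j+1$ is chosen, and their average if it is random.
The value of $\varphi$ is that of the empty word.

\begin{proposition}[\cite{Sha92}; see also \cite{CFLS97}]\label{prop:ip}
It is \pspace-hard to distinguish game formulas of value $1$ from those of value
at most $1/2$.
\end{proposition}

This is Shamir's theorem that \pspace{} has public-coin interactive proofs with
perfect completeness. The prover's bits are chosen variables and the coins are
random variables. The verifier's final test is written in CNF with further chosen
variables, placed last, for the gates of its circuit.

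\begin{proposition}[{\cite[Theorems 1.3 and 3.5]{GUV09}}]\label{prop:guv}
Fix $\kappa>0$. For all integers $2\leq K_0\leq N_0$ and all $\delta\in(0,1)$
there is an explicit (polynomial-time computable) map
$\Gamma:[N_0]\times[D]\to Z$ with
\[
D=O\big((\log N_0)(\log K_0)/\delta\big)^{1+1/\kappa}
\quad\text{and}\quad|Z|\leq D^2K_0^{1+\kappa},
\]
such that every $X\subseteq[N_0]$ with $|X|\leq K_0$ has
$|\Gamma(X)|\geq(1-\delta)D|X|$. Here
$\Gamma(X)=\{\Gamma(x,s):x\in X,\ s\in[D]\}$.
\end{proposition}

\begin{theorem}\label{thm:hard}
Fix $\eps\in(0,1)$. Given a game formula $\varphi$ and a rational $R\geq1$, one
can construct in polynomial time a rational $\tau_0>0$ and an instance with all
rates in $\{1,R\}$ and a starting point in the interior of $S$, such that:
\begin{itemize}
\item[(a)] if $\varphi$ has value $1$, then there is a safe periodic controller
whose delays are positive integer multiples of $\tau_0$;
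\item[(b)] if $\varphi$ has value at most $1/2$, then
$\tau^*<\tau_0\big/\big(R\,(|M|+N)^{1-\eps}\big)$.
\end{itemize}
Only the rates depend on $R$.
\end{theorem}

\begin{proof}
{\bf Fingerprints.}
We may assume that $\eps$ is rational. Put
\[
\kappa=\eps/9,\qquad\delta=\frac1{10^4n^2h},\qquad K=(nh)^c,\qquad
K_0=\frac{4nK}{\delta},
\]
and apply Proposition~\ref{prop:guv} with $N_0=K_0^3$. Choose the integer $c$,
depending only on $\eps$, so large that
\begin{equation}\label{eq:param}
\max\{D,\ 11nh,\ 5n/\delta^2\}\leq K^\kappa .
\end{equation}
Then $2|Z|\leq N_0$, so we can identify $Z\times\{0,1\}$ with a subset of $[N_0]$
and restrict $\Gamma$ to it. We call the elements of $Z$ \emph{fingerprints} and
those of $[D]$ \emph{seeds}. When the bit $w$ is appended to a word with
fingerprint $z$, a seed $s$ is drawn and the fingerprint becomes $\Gamma(z,w,s)$.

There are far more words than fingerprints. The next lemma says that, as long as
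few fingerprints are in use at once, each can still be read as a single word, and
this reading is consistent with most seeds. Its proof is in
Appendix~\ref{app:names}.

\begin{lemma}\label{lem:names}
Let $Y^i_j\subseteq Z$, for $j\in[n]$ and $i\in[I]$, be sets of size at most $K$.
To each $z\in Y^i_j$ one can assign a word $\omega^i_j(z)\in\{0,1\}^{j-1}$ and,
for $w\in\{0,1\}$, a set $\Sigma^i_j(z,w)$ of at least $(1-4\delta)D$ seeds, so
that:
\begin{itemize}
\item[(i)] if $z\in Y^i_j\cap Y^{i+1}_j$, then its word and its seed sets are the
same for $i$ and $i+1$;
\item[(ii)] if $j<n$, $z\in Y^i_j$, $s\in\Sigma^i_j(z,w)$ and
$z'=\Gamma(z,w,s)\in Y^i_{j+1}$, then $\omega^i_{j+1}(z')=\omega^i_j(z)\,w$.
\end{itemize}
\end{lemma}

\noindent{\bf The system.}
Let $d_j=1$ if the $j$-th variable of $\varphi$ is chosen and $d_j=2$ if it is
random. Define
\[
q_1=\frac{\delta}{24nh},\quad q_{j+1}=\frac{q_j}{d_jD},\quad\tau_0=q_{n+1},\quad
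\rho_j=\frac{hq_j}{\tau_0},\quad\theta_j=24nhq_j .
\]
Note that $\rho_j\geq1$ and $\theta_j\leq\delta$.

The variables of the MMS are divided into \emph{levels} $j\in[n]$. Level $j$ has
one \emph{pool} variable $F_j$ and, for every $z\in Z$, a group of variables
called the \emph{cell} $(j,z)$. This cell consists of
\begin{itemize}
\item a \emph{record} $X_{j,z,C,f}$ for each clause $C$ and flag $f\in\{0,1\}$,
where $f=1$ is the claim that $C$ is already satisfied;
\item a \emph{permit} $P_{j,z,C,w,s}$ for each clause $C$, bit $w$ and seed $s$.
\end{itemize}
The \emph{content} of a cell is the sum of its variables.

Each mode performs several transfers. A \emph{transfer} at speed $v$ from one
variable of level $j$ to another adds $-v$ to the coefficient $b$ of the first and
$(1+\theta_j)v$ to that of the second. The coefficients $b$ have no other
contributions. A transfer that runs for time $t$ has \emph{volume} $vt$ and
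creates a \emph{gain} of $\theta_jvt$. There are two kinds of modes.
\begin{itemize}
\item A \emph{decision} $(j,z,W)$, where $W=\{0\}$ or $W=\{1\}$ if $d_j=1$, and
$W=\{0,1\}$ if $d_j=2$. It transfers from $F_j$ to each of the $hd_jD$ permits
$P_{j,z,C,w,s}$ with $w\in W$, at equal speeds that sum to $\rho_j$.
\item A \emph{move} $(j,z,C,f,w,s)$. Let $z'=\Gamma(z,w,s)$. Let $f'=1$ if $f=1$
or setting variable $j$ to $w$ makes a literal of $C$ true, and $f'=0$ otherwise.
The move performs the following transfers at speed $1$:
\[
P_{j,z,C,w,s}\to F_j,\qquad X_{j,z,C,f}\to F_j\ \ (j>1),\qquad
F_{j+1}\to X_{j+1,z',C,f'}\ \ (j<n).
\]
Its \emph{source} is the cell $(j,z)$ and, if $j<n$, its \emph{target} is
$(j+1,z')$. For $j=1$ we include only the moves with $f=0$, and for $j=n$ only
those with $f'=1$.
\end{itemize}
In a move of level $j$, the variables of all cells of levels $j$ and $j+1$, other
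than its source and target, have rate $R$. All remaining rates are $1$. Every
variable starts at $1$ and has the safe interval $[0,H]$, where
$H=2+\max_{m,i}b^m_i$. No controller can violate the upper bounds.

The construction takes polynomial time. By~\eqref{eq:param} we have
$K_0\leq K^{1+\kappa}$, and so
\begin{equation}\label{eq:size}
|M|+N\leq11nhD|Z|\leq K^{4\kappa+(1+\kappa)^2}\leq K^{1+7\kappa}.
\end{equation}

\noindent{\bf Proof of (a).}
For a word $\omega\in\{0,1\}^{j-1}$ of value $1$, define the procedure
$\mathrm{Visit}(j,z,\omega)$ as follows.
\begin{enumerate}
\item Pick a decision $(j,z,W)$ with $\val(\omega w)=1$ for all $w\in W$, and hold
it for time $\tau_0$.
\item For each $(w,s)\in W\times[D]$ in turn, do the following. For every clause
$C$, hold the move $(j,z,C,f,w,s)$ for time $q_{j+1}$, where $f$ says whether
$\omega$ satisfies $C$. After these $h$ moves, if $j<n$, call
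$\mathrm{Visit}(j+1,\Gamma(z,w,s),\omega w)$.
\end{enumerate}
The moves needed at level $n$ exist because $\val(\omega w)=1$. The controller
repeats forever the visit of a fixed cell of level $1$ with the empty word. Its
delays are multiples of $\tau_0$. It uses one cell of each level at a time, so the
rate $R$ never acts on a cell in use, and the gains cover the decay at rate $1$.
The calculation is in Appendix~\ref{app:honest}, which proves the following lemma
and hence (a).

\begin{lemma}\label{lem:honest}
This controller is safe.
\end{lemma}

\noindent{\bf Proof of (b).}
Let $\varphi$ have value at most $1/2$. We show that no safe controller has
minimum dwell time
\begin{equation}\label{eq:tau}
\tau\geq\frac{5n\tau_0}{RK\delta^2}.
\end{equation}
By~\eqref{eq:param} this gives $\tau^*\leq\tau_0/(RK^{1-\kappa})$. Then (b)
follows from~\eqref{eq:size}, because $(1+7\kappa)(1-\eps)<1-\kappa$.

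Suppose that there is such a controller. We examine it on $[0,T]$, where $T$ is
the end of a timed action and is sufficiently large in terms of the instance. Let
$\Omega_j\subseteq[0,T]$ be the set of times spent in moves of level $j$. Let
$Q_j$ be the total volume transferred by decisions of level $j$.

\smallskip
\emph{Step 1: budgets.}
Since $F_j(T)\geq0$, we have $Q_j\leq1+3|\Omega_j|\leq4T$. Decisions of level $j$
take time $Q_j/\rho_j\leq Q_j$, so $T\leq n+4\sum_j|\Omega_j|$. Hence
\begin{equation}\label{eq:busy}
\max_j|\Omega_j|\geq T/(5n).
\end{equation}
The transfers within level $j$ have total volume at most $Q_j+2T\leq1+5T$. The
\emph{loss} of a variable $x_i$ is $\int_0^Ta^{\sigma(t)}_ix_i(t)\,dt$. Transfers
change the sum of the variables of a level only through their gains, and this sum
starts at no more than $N$ and stays nonnegative. For large $T$, therefore,
\begin{equation}\label{eq:budget}
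\text{the total gain and the total loss of level $j$ are each at most }
6\theta_jT.
\end{equation}

\emph{Step 2: episodes.}
Put $\eta_j=\delta\rho_j\tau$. Call a time \emph{quiet} for a cell of level $j$ if
the content of the cell is at most $\eta_j$ and the time is not interior to a
decision action of that cell. The times $0$ and $T$ are also declared quiet. The
other times form an open set. Those of its components that contain the interior of
a decision action of the cell are the \emph{episodes} of the cell. The intervals
that remain after removing the episodes from $[0,T]$ are its \emph{gaps}. Episodes
and gaps are both called \emph{segments}, and we ignore segments of length $0$.

Every decision action of level $j$ has volume at least $\rho_j\tau$, so this level
has at most $Q_j/(\rho_j\tau)$ episodes. Sum, over all segments of level $j$, the
content of the cell at both ends of the segment. Since the ends of episodes are
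quiet, the result is at most
\begin{equation}\label{eq:ends}
4\eta_jQ_j/(\rho_j\tau)+2NH\leq16\delta T+2NH.
\end{equation}

Let $\alpha$ be a segment of the cell $(j,z)$. We write $\inn(\alpha,C,f)$ and
$\out(\alpha,C,f)$ for the volumes that enter and leave $X_{j,z,C,f}$ during
$\alpha$. We write $p(\alpha,w)$ and $\use(\alpha,C,w,s)$ for the volumes that
enter and leave $P_{j,z,C,w,s}$ during $\alpha$. By construction, $p(\alpha,w)$
does not depend on $C$ or $s$. It is $0$ if $\alpha$ is a gap, and it does not
depend on $w$ if variable $j$ is random. Also
$\sum_{\alpha,w}hD\,p(\alpha,w)=Q_j$.

Over any interval, the change of a variable is the volume entering it, plus its
gain, minus the volume leaving it, minus its loss. Put $\xi=30\delta T$. From
\eqref{eq:budget}, \eqref{eq:ends} and $\theta_j\leq\delta$ we obtain, summing
over the segments of any one level,
\begin{align}
\sum_{\alpha,C,f}\big|\inn(\alpha,C,f)-\out(\alpha,C,f)\big|&\leq\xi,
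\label{eq:rec}\\
\sum_{\alpha,C,w,s}\big|p(\alpha,w)-\use(\alpha,C,w,s)\big|&\leq\xi.
\label{eq:per}
\end{align}
In particular, \eqref{eq:rec} for level $j+1$ shows that $|\Omega_j|$ and
$|\Omega_{j+1}|$ differ by at most $\xi$.

\smallskip
\emph{Step 3: few episodes overlap.}
For $t\in\Omega_j$, let $C(t),f(t),w(t),s(t),f'(t)$ be the parameters of the
current move. Let $\alpha(t)$ and, if $j<n$, $\beta(t)$ be the segments of its
source and its target that contain $t$. Call a time \emph{crowded} for a level if
it lies in more than $K$ episodes of that level.

Let $j<n$ and $j'\in\{j,j+1\}$. If $t\in\Omega_j$ is crowded for level $j'$, then
at least $K$ cells of that level have content above $\eta_{j'}$ and decay at rate
$R$. By \eqref{eq:budget} and \eqref{eq:tau}, the measure of such times is at most
\[
\frac{6\theta_{j'}T}{RK\eta_{j'}}=\frac{144\,n\tau_0T}{RK\delta\tau}\leq\xi .
\]
By~\eqref{eq:per}, the times in $\Omega_j$ at which $\alpha(t)$ is a gap have
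measure at most $\xi$. By \eqref{eq:rec} and \eqref{eq:per} for level $j+1$, those
at which $\beta(t)$ is a gap have measure at most $2\xi$. Call $t\in\Omega_j$
\emph{regular} if $\alpha(t)$ and $\beta(t)$ are episodes and $t$ is crowded for
neither level $j$ nor level $j+1$. We have shown that the other times in
$\Omega_j$ have measure at most $5\xi$.

\smallskip
\emph{Step 4: reading segments as words.}
For every pair of episodes that equals $(\alpha(t),\beta(t))$ at some regular time
$t$, pick one such time and \emph{attach} it to both episodes. Let
$t_1<\dots<t_I$ be all the picked times. Let $Y^i_j$ be the set of $z$ for which
some episode of the cell $(j,z)$ has attached times $t'$ and $t''$ with
$t'\leq t_i\leq t''$. For fixed $i$ and $j$, the largest of these times $t'$ lies
in all these episodes, and it is not crowded for level $j$. Hence
$|Y^i_j|\leq K$.

Apply Lemma~\ref{lem:names}. By (i), an episode $\alpha$ receives the same word
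$\omega(\alpha)$ and the same seed sets $\Sigma(\alpha,w)$ at all its attached
times. To each segment of level $j$ without attached times, give an arbitrary word
of length $j-1$ and the seed sets $[D]$. Let $t\in\Omega_j$ be regular with
$s(t)\in\Sigma(\alpha(t),w(t))$. Applying (ii) at the time picked for
$(\alpha(t),\beta(t))$ gives
\begin{equation}\label{eq:extend}
\omega(\beta(t))=\omega(\alpha(t))\,w(t).
\end{equation}
By~\eqref{eq:per}, the times in $\Omega_j$ with
$s(t)\notin\Sigma(\alpha(t),w(t))$ have measure at most
$4\delta Q_j+\xi\leq2\xi$. So, for $j<n$, equation~\eqref{eq:extend} fails on a
subset of $\Omega_j$ of measure at most $7\xi$.

\smallskip
\emph{Step 5: a potential.}
We add to the value of a word a penalty for a false flag:
\[
\Phi(\omega,C,f)=\begin{cases}
\val(\omega)+h&\text{if $f=1$ and $\omega$ does not satisfy $C$,}\\
\val(\omega)&\text{otherwise.}\end{cases}
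\]
Its totals before and after the moves of level $j$ are
\begin{align*}
\Psi_j&=\int_{\Omega_j}\Phi\big(\omega(\alpha(t)),C(t),f(t)\big)\,dt,\\
\Psi'_j&=\int_{\Omega_j}\Phi\big(\omega(\alpha(t))w(t),C(t),f'(t)\big)\,dt .
\end{align*}
At level $1$ all words are empty and all flags $f$ are $0$, so
$\Psi_1\leq|\Omega_1|/2$.

By the definition of $f'$, a move never creates a penalty. Hence~\eqref{eq:per}
gives
\[
\Psi'_j-\Psi_j\leq\xi+\sum_\alpha\sum_whD\,p(\alpha,w)
\big(\val(\omega(\alpha)w)-\val(\omega(\alpha))\big)\leq\xi .
\]
Indeed, for a chosen variable no term of the sum is positive, and for a random
variable the two terms of each $\alpha$ cancel.

Next, $0\leq\Phi\leq h+1\leq2h$. Using \eqref{eq:rec} and then Step~4, we get for
$j<n$
\[
\Psi_{j+1}\leq2h\xi+\int_{\Omega_j}\Phi\big(\omega(\beta(t)),C(t),f'(t)\big)\,dt
\leq\Psi'_j+16h\xi .
\]

Finally, all moves of level $n$ have $f'=1$. Every $\omega\in\{0,1\}^n$ has
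$\sum_C(\Phi(\omega,C,1)-1)\geq0$, since either $\val(\omega)=1$ or some clause
incurs the penalty. As $|\Phi-1|\leq h$, inequality~\eqref{eq:per} gives
\[
\Psi'_n-|\Omega_n|\geq-h\xi+\sum_{\alpha,w}D\,p(\alpha,w)
\sum_C\big(\Phi(\omega(\alpha)w,C,1)-1\big)\geq-h\xi .
\]

Together these bounds yield $|\Omega_n|\leq|\Omega_1|/2+17nh\xi$. Any two of the
$|\Omega_j|$ differ by at most $n\xi$, so $|\Omega_1|\leq36nh\xi$. Therefore
\[
\max_j|\Omega_j|\leq37nh\xi=\frac{1110\,T}{10^4n}<\frac T{5n},
\]
which contradicts~\eqref{eq:busy}.
\qed
\end{proof}

The \emph{optimal clock period} of an instance is the supremum of all $\Delta>0$
such that some safe controller uses only delays that are multiples of $\Delta$, or
$0$ if there is no such $\Delta$.

\begin{corollary}
The optimal dwell time and the optimal clock period can be approximated within a
factor $3R|M|$ in polynomial time. For every $\eps\in(0,1)$, approximating either
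of them is \pspace-hard
\begin{itemize}
\item[(i)] within a factor $R|M|^{1-\eps}$ on systems of stiffness $R$, for each
rational $R\geq1$;
\item[(ii)] within a factor $2^{L^{1-\eps}}$ on instances of size $L$ and
unrestricted stiffness.
\end{itemize}
\end{corollary}
\begin{proof}
The optimal clock period is at most $\tau^*$, and the controllers of
Theorems~\ref{thm:alg} and~\ref{thm:hard}(a) follow a clock. So both theorems
apply to both quantities, and (i) follows from Proposition~\ref{prop:ip}. For
(ii), let $L_0$ be the size of the constructed instance for $R=2$, and take
$R=2^k$ with $k=L_0^{\lceil1/\eps\rceil}$. Then $L\leq L_0k\leq k^{1+\eps}$, so
$2^{L^{1-\eps}}\leq R$.
\qed
\end{proof}

\section{Conclusions}\label{sec:concl}

The optimal dwell time of an MMS can be approximated within $3R|M|$ in polynomial
time, and the task becomes \pspace-hard at $R|M|^{1-\eps}$. Unless
$\mathrm{P}=\pspace$, this determines the best ratio up to a factor $|M|^{o(1)}$.

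Our lower bound uses an unbounded number of variables and coefficients of
exponential magnitude. Its factor $R$ also relies on rates that change with the
mode. We do not know whether this factor is needed when each zone has its own rate
that is the same in all modes. It would also be interesting to find the best ratio
in terms of the number of variables alone, and to approximate the dwell time under
a bound on the average cost.

\begin{thebibliography}{99}
\bibitem{ATW12} R.~Alur, A.~Trivedi, D.~Wojtczak. Optimal scheduling for
constant-rate multi-mode systems. In \emph{HSCC}, 2012.
\bibitem{BGLR24} V.~Bhattiprolu, V.~Guruswami, E.~Lee, X.~Ren. Inapproximability
of finding sparse vectors in codes, subspaces, and lattices. arXiv:2410.02636.
\bibitem{BJKST15} D.~Bhave, S.~Jha, S.~N. Krishna, S.~Schewe, A.~Trivedi.
Bounded-rate multi-mode systems based motion planning. In \emph{HSCC}, 2015.
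arXiv:1412.3670.
\bibitem{CFLS97} A.~Condon, J.~Feigenbaum, C.~Lund, P.~Shor. Random debaters and
the hardness of approximating stochastic functions. \emph{SIAM J. Comput.} 26(2),
1997.
\bibitem{FFP88} P.~Feldman, J.~Friedman, N.~Pippenger. Wide-sense nonblocking
networks. \emph{SIAM J. Discrete Math.} 1(2), 1988.
\bibitem{FH15} E.~Fraca, S.~Haddad. Complexity analysis of continuous Petri nets.
\emph{Fundamenta Informaticae} 137(1), 2015.
\bibitem{FP87} J.~Friedman, N.~Pippenger. Expanding graphs contain all small
trees. \emph{Combinatorica} 7(1), 1987.
\bibitem{GUV09} V.~Guruswami, C.~Umans, S.~Vadhan. Unbalanced expanders and
randomness extractors from Parvaresh--Vardy codes. \emph{J. ACM} 56(4), 2009.
\bibitem{HS26} I.~M. Hair, A.~Sahai. Polynomial-factor deterministic NP-hardness
for SVP in every $\ell_p$ norm with $p>2$. arXiv:2608.14529.
\bibitem{Lip90} R.~J. Lipton. Efficient checking of computations. In \emph{STACS},
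1990.
\bibitem{MP24} T.~Mejstrik, V.~Yu. Protasov. Stability under dwell time
constraints: discretization revisited. arXiv:2402.04795.
\bibitem{MSW17} M.~A.~A. Mousa, S.~Schewe, D.~Wojtczak. Optimal control for
multi-mode systems with discrete costs. In \emph{FORMATS}, 2017. arXiv:1706.09886.
\bibitem{NBMP11} T.~X. Nghiem, M.~Behl, R.~Mangharam, G.~J. Pappas. Green
scheduling of control systems for peak demand reduction. In \emph{CDC}, 2011.
\bibitem{Pap85} C.~H. Papadimitriou. Games against nature. \emph{J. Comput. Syst.
Sci.} 31(2), 1985.
\bibitem{Schr86} A.~Schrijver. \emph{Theory of Linear and Integer Programming}.
Wiley, 1986.
\bibitem{Sha92} A.~Shamir. IP = PSPACE. \emph{J. ACM} 39(4), 1992.
\bibitem{Tij80} R.~Tijdeman. The chairman assignment problem. \emph{Discrete
Math.} 32(3), 1980.
\bibitem{Woj13} D.~Wojtczak. Optimal scheduling for linear-rate multi-mode
systems. arXiv:1302.4406, 2013.
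\end{thebibliography}

\newpage
\noindent{\Large\bf Appendix}
\appendix

\section{Proof of Lemma~\ref{lem:compare}}\label{app:compare}

Fix a slack $s$, and let $\hat a(t)$ be the rate of its variable at time $t$. Let
$z(t)$ be the entry of $e^{-at}Vy_a(t)/a$ in the row of $s$. Then
\[
\dot s=v^{\sigma(t)}_s-\hat as,\qquad\dot z=v^{\sigma(t)}_s-az,\qquad
z(0)=(\amin/a)\,s(0).
\]
The difference $d=s-z$ satisfies
\[
\dot d=-ad-(\hat a-a)s=-\hat ad+(a-\hat a)z .
\]
In case (i) we have $a=\amin$ and $s\geq0$. So $d(0)=0$ and $\dot d\leq-ad$, which
gives $d\leq0$ and $z\geq s\geq0$. In case (ii) we have $a\geq\amax$ and $z\geq0$.
So $d(0)\geq0$ and $\dot d\geq-\hat ad$, which gives $d\geq0$ and $s\geq z\geq0$.
\qed

\section{Proof of Lemma~\ref{lem:names}}\label{app:names}

We reserve for each fingerprint in use most of its successors, and keep the
reservation for as long as any of them is in use. The first half of the proof
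adapts the argument of~\cite{FFP88,FP87}.

\paragraph{Reserving successors.}
Since $|Z\times\{0,1\}|>|Z|$, two elements of $Z\times\{0,1\}$ have a common
neighbour under $\Gamma$. Thus $2D-1\geq2(1-\delta)D$, that is, $2\delta D\geq1$.
So $D'=\lfloor(1-2\delta)D\rfloor$ is at least $(1-4\delta)D$.

An \emph{allocation} is a family of pairwise disjoint sets
$O_x\subseteq\Gamma(\{x\})$, for $x\in Z\times\{0,1\}$, each of size at most $D'$.
Let $O$ be their union and put
\[
\psi(X)=|\Gamma(X)\setminus O|-\sum_{x\in X}(D'-|O_x|).
\]
The function $\psi$ is submodular. The allocation is \emph{good} if $\psi(X)\geq0$
whenever $|X|\leq K_0$. The empty allocation is good. Removing an element from
some $O_x$ keeps an allocation good: $\psi(X)$ is unchanged if $x\in X$, and does
not decrease otherwise.

We claim that if an allocation is good, $|O|\leq2nKD$ and $|O_x|<D'$, then we can
add an element to $O_x$ and keep it good. Call $X$ \emph{tight} if $|X|\leq K_0$
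and $\psi(X)=0$. By expansion, a tight set has $0\geq\delta D|X|-|O|$, and so
$|X|\leq K_0/2$. The union of two tight sets therefore has size at most $K_0$, and
by submodularity it is tight. Hence the union $X^*$ of all tight sets that avoid
$x$ is tight. From $\psi(X^*\cup\{x\})\geq0=\psi(X^*)$ we get an element
$z'\in\Gamma(\{x\})$ outside $O\cup\Gamma(X^*)$. Add it to $O_x$. For $X$
containing $x$, the value $\psi(X)$ is unchanged. For any other $X$, it drops by
at most $1$, and only if $z'\in\Gamma(X)$. In that case $X$ was not tight. This
proves the claim.

\paragraph{Keeping reservations.}
For $j=n,n-1,\ldots,1$ we construct sets $\hat Y^i_j\supseteq Y^i_j$ of size at
most $(n-j+1)K$. Put $\hat Y^i_n=Y^i_n$. For $j<n$, start with
$\hat Y^0_j=\emptyset$ and the empty allocation, and go through $i=1,\ldots,I$. We
maintain a good allocation in which $|O_{z,0}|=|O_{z,1}|=D'$ for
$z\in\hat Y^i_j$ and all other sets are empty. At step $i$ put
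\[
\hat Y^i_j=Y^i_j\cup\{z\in\hat Y^{i-1}_j:
(O_{z,0}\cup O_{z,1})\cap\hat Y^i_{j+1}\neq\emptyset\}.
\]
The allocated sets are disjoint, so $|\hat Y^i_j|\leq K+|\hat Y^i_{j+1}|$, as
required. First empty the sets of all $z$ that have left. Then fill the sets of
all $z$ that have entered, one element at a time. The claim applies because at
most $2nK$ sets are nonempty.

\paragraph{Assigning words.}
A \emph{run} of $z$ at level $j$ is a maximal interval of indices $i$ with
$z\in\hat Y^i_j$. For $j<n$, the sets $O_{z,0}$ and $O_{z,1}$ are constant during
a run. Suppose that, at some index of a run of $z'$ at level $j+1$, the allocation
of level $j$ has $z'\in O_{z,w}$. We then say that the current run of $z$
\emph{owns} this run of $z'$ with the bit $w$. By the definition of $\hat Y^i_j$,
the run of $z$ continues, with $z'\in O_{z,w}$, at least until the run of $z'$
ends. By disjointness, each run therefore has at most one owner and one such bit.

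Give the empty word to all runs of level $1$. To a run of level $j+1$ that is
owned with the bit $w$, give the word of its owner followed by $w$. To any other
run of level $j+1$, give $0^j$. Let $\omega^i_j(z)$ be the word of the run of $z$
that contains $i$. For $j<n$, let $\Sigma^i_j(z,w)$ be the set of seeds $s$ with
$\Gamma(z,w,s)\in O_{z,w}$ after step $i$. It has at least $D'$ elements. For
$j=n$ take all seeds. Property (i) holds because these data are constant on runs,
and (ii) holds by the definition of ownership.
\qed

\section{Proof of Lemma~\ref{lem:honest}}\label{app:honest}

Only the lower bounds need checking. Since $d_jDq_{j+1}=q_j$, a call of Visit at
level $j$ spends time exactly $hq_j$ in the moves of each of the levels
$j,\ldots,n$. It spends no more time in decisions than in moves, so it lasts at
most $2(n-j+1)hq_j$.

\paragraph{Records and permits.}
A \emph{busy period} of a cell of level $j$ consists of a visit of this cell and,
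if $j>1$, the $h$ moves directly before it. It lasts at most
$2nhq_j=\theta_j/12$. Outside its busy periods no transfer touches the cell, so
its variables stay nonnegative there. During a busy period the cell is the source
of all moves of level $j$ and the target of all moves of level $j-1$, so its rates
are $1$.

In a busy period, each record that is used first receives volume $q_j$ and then
gives up $d_jDq_{j+1}=q_j$. Each permit that is used first receives
$\rho_j\tau_0/(hd_jD)=q_{j+1}$ and then gives up the same volume. Let $x$ be one
of these variables, and let the period start at $t_0$ with $x(t_0)\geq0$. Let
$v^+\geq v^-$ be the volumes that have entered and left $x$ during $[t_0,t]$. Then
\[
e^{t-t_0}x(t)\geq(1+\theta_j)v^+-e^{\theta_j/12}v^-\geq0,
\]
because $e^{\theta_j/12}\leq1+\theta_j$.

\paragraph{Pools.}
The pool $F_j$ always has rate $1$. Let $r(t)$ be the total speed of the transfers
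into it. Let $G(t)$ be the volume that has left it during $[0,t]$ minus the volume
that has entered it. At most one cell of level $j$ is busy at a time, so
$0\leq G\leq2hq_j$. Solving $\dot F_j=\theta_jr-\dot G-F_j$ and integrating by
parts gives
\[
F_j(t)\geq e^{-t}+\theta_j\int_0^te^{t'-t}r(t')\,dt'-2hq_j .
\]
For $t\leq1$ the right-hand side is positive, as $2hq_j<1/e$. Now let $t\geq1$.
One period of the controller lasts at most $2nhq_1\leq1/2$, and moves of level $j$
take up at least a fraction $1/(2n)$ of it. They therefore take time at least
$1/(4n)$ in $[t-1,t]$, and $r\geq1$ during these moves. The middle term is thus at
least $\theta_j/(4en)=6hq_j/e>2hq_j$, so $F_j(t)>0$.
\qed

\end{document}
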